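# IDENTIFICATION OF SUPERCRITICAL BRANCHING PROCESSES WITH OVERLAPPING GENERATIONS IN DISCRETE TIME

Claude

*Autonomous unpublished manuscript*

We consider a supercritical, irreducible and aperiodic $d$-type Crump–Mode–Jagers process in discrete time. Life histories are arbitrary, except that family sizes have a fourth moment and may be zero. Along one trajectory we observe the number of births at each date, classified by the types of parent and child. No age and no genealogical link is recorded. We prove that the age-specific reproduction means and the reproduction number $R_0$ can be consistently estimated on survival if and only if $d\ge2$. For $d\geq 2$ we give explicit strongly consistent estimators of the means and of discounted covariance functions. If the reproduction covariances are nondegenerate, we also obtain a central limit theorem at rate $\sqrt n$, which cannot be improved in general, and a joint chi-square confidence region for the means at finitely many ages. No condition is imposed on the secondary roots of the characteristic equation.

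## 1. Introduction.

### 1.1. *Motivation.*

Maaouia and Touati [13], following Asmussen and Keiding [2], estimate the means and covariances of a supercritical multitype Bienaymé–Galton–Watson (BGW) process from the offspring totals of each parental type. In that model every parent has age one, so the totals can be divided by a known number of parents. When generations overlap, the births of one date come from parents of all ages. The growth rate is still visible, but it does not determine the mean family size unless the ages at reproduction are known [17]. We ask whether the same aggregated sample still identifies the reproduction.

With one type it does not. Fix $p\in(1/2,1)$ and compare two populations.

* In population I, an individual has one child at each of the ages $1,\dots,\tau$, where $\mathbb P(\tau\ge a)=p^a$.
* In population II, an individual has a $\mathrm{Bin}(2,p)$ number of children, all at age 1.

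Let $X_n$ be the number of births at time $n\ge1$. In population I, those who may give birth at time $n+1$ are the $X_n$ newborns and their $X_n$ mothers. Hence in both populations, given the past,

$$X_{n+1}\sim\mathrm{Bin}(2X_n,p),\qquad n\ge1.\tag{1.1}$$

Yet the mean family sizes are $p/(1-p)$ and $2p$.

We show that this ambiguity disappears as soon as there is a second type. Some individuals of type $j$ then have parents of another type. The randomness of those parents acts on the type $j$ population as a small independent experiment, repeated at every date. It can be extracted from the data, although it is exponentially smaller than the counts.

The related results we know use more data or more structure. Hoffmann and Olivier [8] estimate a division rate nonparametrically from individual ages. Olayé et al. [15] use fluctuations of counts, for Gamma lifetimes and replicated populations. Chen and Hyrien [5] study identifiability from the distribution of the population size. Baldassarri, Mandjes and Wang [3] treat a parametric, partially observed model of juveniles and adults. Negative results for a single trajectory go back to Lockhart [12]; see also [4]. Janson [9] describes the fluctuations of one-type lattice processes.

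### 1.2. *Assumptions.*

#### 1.2.1. *The process and the sample.*

The life of an individual of type $j\in\{1,\dots,d\}$ is a random sequence $(\xi^j_a)_{a\ge1}$ in $\mathbb N^q$, with $q\ge d$. For $i\le d$, $\xi^j_a(i)$ is its number of children of type $i$ at age $a$. The other coordinates are optional and count other events, such as its death. Different lives are independent. Within one life, any dependence is allowed.

One ancestor of each type is born at time 0. Let $Y^j_n$ be the sum of the vectors $\xi$ produced at time $n$ by all individuals of type $j$. The numbers of births are

$$X_0=\mathbf 1,\qquad X_n(i)=\sum_{j=1}^dY^j_n(i)\quad(n\ge1,\ i\le d).$$

As in [13], the sample is $\{Y^j_k:k\le n,\ j\le d\}$. We write $\mathbf E$ for the event of survival, that is, of infinitely many births.

#### 1.2.2. *The reproduction laws.*

Put $m^j_a=\mathbb E\xi^j_a$. Let $M(z)$ be the $d\times d$ matrix with $(i,j)$ entry $\sum_am^j_a(i)z^a$, and let $R_0$ be the spectral radius of $M(1)$.

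**Assumption A-1.** For each $j$, $\sum_a|\xi^j_a|$ has a finite fourth moment, and an individual of type $j$ is childless with positive probability.

**Assumption A-2.** The matrix $M(1)$ is irreducible and $R_0>1$. The possible delays between the birth of an individual and that of a descendant of the same type have greatest common divisor 1.

Let $\rho>1$ be the number for which $M(1/\rho)$ has spectral radius 1. The next assumption is needed only for the results of Section 4.

**Assumption A-3.** For each $j$, after deleting the coordinates of $\xi^j$ that vanish a.s. at all ages, the Hermitian matrix
$$\Sigma^j(\omega)=\mathrm{Cov}\Big(\sum_a\rho^{-a/2}e^{ia\omega}\xi^j_a\Big)$$
is invertible for every real $\omega$.

For a BGW process, A-3 asks for invertible reproduction covariance matrices. It also holds when the $\xi^j_a(i)$ are independent Poisson variables given a random individual intensity.

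### 1.3. *Outline of the results.*

Let $d\ge2$ and assume A-1 and A-2. Section 2 gives strongly consistent estimators of all the $m^j_a$ and of $R_0$. Section 3 does the same for discounted covariance functions. Under A-3, Section 4 proves asymptotic normality and constructs a confidence ellipsoid. Section 5 shows that no consistent estimator of the means exists when $d=q=1$, or when the parents' types are not recorded.

The zeros of $\det(I-M(z))$ may lie inside, on or outside the circle $|z|=\rho^{-1/2}$, with any multiplicities.

Several ideas are borrowed. The use of a quadratic strong law of large numbers (QSL) for identification comes from [13]. That independent noises can identify a stationary feedback loop is classical in system theory [1]. Our estimator is a form of Jordà's local projection [10]. The role of a nonvanishing random limit in explosive regression appears in [11].

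Here the loop is unstable, and the noise is a possibly degenerate moving average of infinite order. Moreover, vector least squares can be inconsistent when explosive roots are repeated [6, 16]. We avoid this failure by treating one parental type at a time, so that all explosive behavior enters through one scalar sequence.

### 1.4. *Notation.*

N1. Observed sequences vanish at negative times. We identify them with their generating series, so multiplication by a power series is a causal filter. We write $f^{(l)}_k=f_{k+l}$.

N2. The constants $C,c>0$ and $\vartheta\in(0,1)$ may change from line to line. In almost sure bounds, multiplicative constants may be random.

N3. Convergence in law and the symbols $O_P,o_P$ refer to $\mathbb P(\cdot\mid\mathbf E)$. Moments are unconditional. A star denotes the adjoint.

## 2. Estimation of the age-specific means.

### 2.1. *Construction of the estimator.*

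Fix a type $j$, usually omitted from the notation. Let $B_n$ be the total number of births up to time $n$, and set
$$\hat\rho=B_n/B_{n-1},\qquad L=\lceil(\ln n)^2\rceil,\qquad N=n-L,\qquad\lambda=n^{1/4},$$
$$x_k=\hat\rho^{-k/2}X_k(j),\qquad y_k=\hat\rho^{-k/2}Y^j_k.$$
We regard a sequence as a vector by keeping the rows $k=0,\dots,N$. The Euclidean product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$.

Let $D$ be the matrix whose columns are $x^{(-a)}$, $1\le a\le L$, and the components of $y^{(-a)}$, $0\le a\le L$. Define

$$[f,f']=(f,f')-f^*D(D^*D+\lambda I)^{-1}D^*f'.\tag{2.1}$$

Thus $\|f\|_R^2:=[f,f]=\min_\beta(\|f-D\beta\|^2+\lambda|\beta|^2)$. For vector-valued sequences the bracket is taken componentwise. The estimator is $\hat m^j_a=\hat\rho^{a/2}\hat\mu_a$, where the $\hat\mu_a$ solve the triangular system

$$\sum_{a=1}^l\hat\mu_a\,[x^{(l-a)},x]=[y^{(l)},x],\qquad1\le l\le L.\tag{2.2}$$

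### 2.2. *Asymptotic properties.*

#### 2.2.1. *Main result.*

Fix integers $A_n\to\infty$ with $A_n=o(\ln\ln n)$.

**Theorem 2.1.** *Let $d\ge2$ and assume A-1 and A-2. Almost surely on $\mathbf E$:*

(i) *there is a finite $C$ such that, for all large $n$,*
$$|\hat m^j_a-m^j_a|\le C^a/\ln n,\qquad1\le a\le L,\ 1\le j\le d;$$

(ii) *$\sum_{j,a}|\hat m^j_a\mathbf 1_{\{a\le A_n\}}-m^j_a|\to0$, and the spectral radius of $(\sum_{a\le A_n}\hat m^j_a(i))_{i,j\le d}$ tends to $R_0$.*

**Remark 2.2.** If deaths are counted, the means of the death coordinate form the lifetime distribution, which is therefore estimated too. The theorem also applies to a one-type population whose members are labeled by independent fair coins. It is enough to tabulate births by the labels of parent and child.

#### 2.2.2. *Auxiliary results.*

Lemmas 2.3 and 2.4 are proved in Appendix A, and Lemmas 2.5 and 2.6 in Appendix B. Write $\xi_v(z)=\sum_a\xi_{v,a}z^a$ for the life of the individual $v$, and $b_v$ for its birth date. Rows of length $d$ are padded with zeros when they multiply vectors of length $q$.

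**Lemma 2.3.** *Assume A-1 and A-2.*

(P$_1$) *There are a vector $u>0$ and a variable $W\ge0$ such that $\rho^{-n}X_n-Wu=O(\vartheta^n)$, in $L^2$ and a.s. Moreover $\{W>0\}=\mathbf E$ a.s.*

(P$_2$) *Let $|z_1|<\rho^{-1/2}$, and let $w\ne0$ be a row with $wM(z_1)=w$. Then, summing by birth dates,*
$$w\mathbf 1+\sum_vz_1^{b_v}\big(w\xi_v(z_1)-w_{\mathrm{type}(v)}\big)\ne0\qquad\text{a.s. on }\mathbf E.$$

By (P$_1$), $\hat\rho-\rho=O(\vartheta^n)$ on $\mathbf E$. View $[f,f]$ as a quadratic form in the unnormalized counts. Its expression as a minimum shows that replacing $\hat\rho$ by $\rho$ multiplies it by $1+O(n\vartheta^n)$. So $[f,f']$ changes by $O(n\vartheta^n)\|f\|_R\|f'\|_R$. The equations for $\hat m$ involve $\hat\rho$ only through this form. This error affects none of the estimates below, and we take $\hat\rho=\rho$ in the proofs.

Let $\mathsf H=\bigoplus_i\mathsf H_i$, where $\mathsf H_i$ is the space of centered square integrable functions of a type $i$ life. Its inner product is $\langle\varphi,\psi\rangle=\sum_iu_i\mathbb E\varphi^i\psi^i$. Put $\|\varphi\|_4=\sum_i\|\varphi^i\|_{L^4}$ and
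$$\eta_t(\varphi)=\rho^{-t/2}\sum_{v:\,b_v=t}\varphi^{\mathrm{type}(v)}(\xi_v).$$

A *transfer function* is a series $F=\sum_{a\in\mathbb Z}F_az^a$ with $F_a\in\mathsf H$ and $|F|_1:=\sum\|F_a\|_4<\infty$. We set
$$Z(F)_k=\sum_a\eta_{k-a}(F_a),\qquad\langle F,G\rangle=\sum_a\langle F_a,G_a\rangle,\qquad|F|_2^2=\sum_a\|F_a\|_4^2,$$
and $\|F\|^2=\langle F,F\rangle$. A series is *regular* if it has finitely many negative powers and geometrically decreasing coefficients (in the norm $\|\cdot\|_4$, for transfer functions).

A *moderate family* is a deterministic choice, for each $L$, of at most $L^C$ transfer functions satisfying $\sum_a(1+|a|)\|F_a\|_4\le L^C$.

**Lemma 2.4** (QSL). *Assume A-1 and A-2.*

(P$_3$) *For every finite interval $J\subset\mathbb N$,*
$$\Big\|\sum_{k\in J}\Big(Z(F)_kZ(G)_k-W\sum_{a\le k}\langle F_a,G_a\rangle\Big)\Big\|_{L^2}\le C|J|^{1/2}|F|_2|G|_1.$$

(P$_4$) *Almost surely, uniformly over $t\le n$ and over $F,G$ in a moderate family,*
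$$\sum_{k=0}^tZ(F)_kZ(G)_k=tW\langle F,G\rangle+O(n^{0.55}).$$

We now write the dynamics in these terms. Let $\chi^i=\sum_a\rho^{-a/2}(\xi^i_a-m^i_a)z^a$. This is a vector of regular transfer functions with coefficients in $\mathsf H_i$. Put $\chi=\chi^j$, $\zeta=Z(\chi)$ and $\mu_a=\rho^{-a/2}m^j_a$. Let $T(z)$ be row $j$ of $(I-M(z/\sqrt\rho))^{-1}$. Then

$$y=\mu x+\zeta,\qquad x=T\mathbf 1+T\sum_iZ(\chi^i).\tag{2.3}$$

The row $T$ is meromorphic for $|z|<\sqrt\rho$. Let $\pi$ be the polynomial of least degree, with $\pi(0)=1$, for which $\pi T$ has no pole in $|z|\le1$. Then

$$s:=\pi x=\pi T\mathbf 1+Z(S),\qquad S=\pi T\chi+g,\qquad g=\pi T\sum_{i\ne j}\chi^i.\tag{2.4}$$

The term $g$ is the contribution of the other types. Let $\mathcal P$ be the closed span of the $z^aS$, $a\ge1$, and of the components of the $z^a\chi$, $a\ge0$.

**Lemma 2.5.** *Let $d\ge2$ and assume A-1 and A-2.*

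(P$_5$) *We can write $g=\kappa\iota/\sigma$, where:*

* *$\kappa$ is a regular scalar power series without zeros in $|z|<1$, and $\sigma=\kappa(0)>0$;*
* *$\iota$ is a regular transfer function with coefficients orthogonal to $\mathsf H_j$;*
* *$\langle\iota,z^a\iota\rangle=\sigma^2\mathbf 1_{\{a=0\}}$.*

*In particular $\iota\perp\mathcal P$. Under A-3, $\kappa$ has no zero in $|z|\le1$.*

Call a vector *absorbed* if, for large $n$, it equals $D\beta+r$ with $|\beta|\le L^C$ and $\|r\|\le e^{-cL}$. Put $\delta(f)^2=\|f\|^2-[f,f]$. From (2.1),

$$|(f,f')-[f,f']|\le\delta(f)\delta(f'),\qquad\|D\beta\|_R\le\sqrt\lambda|\beta|,\qquad|[f,D\beta]|\le\sqrt\lambda|\beta|\delta(f).\tag{2.5}$$

For the last inequality, let $\beta_f=(D^*D+\lambda I)^{-1}D^*f$. Then $[f,D\beta]=\lambda\beta_f^*\beta$ and $\lambda|\beta_f|^2\le\delta(f)^2$.

The next lemma says that the regression removes the past and almost nothing else.

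**Lemma 2.6.** *Under the assumptions of Lemma 2.5, the following hold on $\mathbf E$.*

(P$_6$) *Let the row $p$ and the scalar $e$ be power series, possibly depending on $n$, with $e(0)=0$ and $|p_a|+|e_a|\le L^C\vartheta^{(a-L/2)_+}$. Then $p\zeta+ex$ is a.s. absorbed, uniformly over such series.*

(P$_7$) *Almost surely $\delta(Z(G))^2=O(n/L)$, uniformly over a moderate family of $G\perp\mathcal P$ with $|G|_1\le C$.*

(P$_8$) *Under A-3, $\delta(Z(G))^2=O_P(n^{1/4})$ for each regular $G\perp\mathcal P$.*

One more device handles zeros on the unit circle. Let $\pi_\circ$ be a real polynomial with $\pi_\circ(0)=1$ and all its zeros on that circle. Taking its zeros $z_0$ with multiplicity, set

$$H(z)=\prod_{z_0}\Big(1-\frac1\ell\sum_{a=1}^\ell(z/z_0)^a\Big).\tag{2.6}$$

This polynomial has degree $O(\ell)$, is divisible by $\pi_\circ$, and satisfies $H(0)=1$. In terms of coefficient norms,

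$$\|H\|_1\le C,\qquad\|1-H\|_2\le C\ell^{-1/2},\qquad\|H/\pi_\circ\|_1\le\ell^C.\tag{2.7}$$

**Proof of Theorem 2.1.** Form $H$ from the zeros of $\kappa$ on the unit circle, with $\ell$ of order $L$ and $\deg H\le L/4$. Put $h=\sigma H/\kappa$. Then $h(0)=1$ and $hg=H\iota$. Multiplying (2.4) by $h$ gives

$$x=Z(H\iota)+h\pi T\mathbf 1+\big\{h\pi T\zeta-(h\pi-1)x\big\}.\tag{2.8}$$

The term in braces is absorbed by (P$_6$). The deterministic term has norm at most $L^C$. By (P$_4$) and (2.7), $\|Z((1-H)\iota)\|^2=O(n/L)$. Hence $\|x-Z(\iota)\|_R^2=O(n/L)$.

Apply (P$_7$) to $\iota$ and use (2.5) and (P$_4$). Whenever $\|f\|=O(\sqrt n)$, we get

$$[f,x]=(f,Z(\iota))+O(n/\sqrt L),\qquad[x,x]=nW\sigma^2+O(n/\sqrt L).\tag{2.9}$$

By (2.3),

$$E_l:=y^{(l)}-\sum_{a=1}^l\mu_ax^{(l-a)}=\zeta^{(l)}+\sum_{a\ge1}\mu_{l+a}x^{(-a)},\tag{2.10}$$

and the last sum is absorbed, uniformly in $l$. Since $\chi$ and $\iota$ concern different types, $\langle z^{-l}\chi,\iota\rangle=0$. So (P$_4$) and (2.9) give $[E_l,x]=O(n/\sqrt L)$, uniformly in $l\le L$.

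Put $c_l=[x^{(l)},x]/[x,x]$, so that $c_0=1$. From (2.2),

$$\sum_{a=1}^l(\hat\mu_a-\mu_a)c_{l-a}=[E_l,x]/[x,x]=O(1/\ln n).\tag{2.11}$$

We have $\sum_a\pi_ax^{(l-a)}=s^{(l)}$ and $\|s^{(l)}\|=O(\sqrt n)$, and the $x^{(-a)}$ are columns of $D$. Induction on $l$ gives

$$\|x^{(l)}\|_R\le C^{l+1}\sqrt n,\qquad0\le l\le L.\tag{2.12}$$

Hence $|c_l|\le C^l$, and solving (2.11) recursively proves (i). Part (ii) follows because $C^{A_n}=o(\ln n)$ and $\sum_a|m^j_a|<\infty$. $\square$

## 3. Estimation of the covariance functions.

For $h\ge0$ define
$$\Gamma^j_h=\sum_{a\ge1}\rho^{-a-h/2}\,\mathrm{Cov}(\xi^j_{a+h},\xi^j_a).$$
These are the Fourier coefficients of $\Sigma^j$. For a BGW process, $\rho\Gamma^j_0$ is the covariance matrix estimated in [13]. Let $\hat E_l=y^{(l)}-\sum_{a\le l}\hat\mu_ax^{(l-a)}$, and put
$$\hat\Gamma^j_h=[\hat E_{A_n+h},\hat E_{A_n}]\Big/\sum_{k\le N}\hat\rho^{-k}X_k(j).$$

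**Theorem 3.1.** *Let $d\ge2$ and assume A-1 and A-2. Then $\hat\Gamma^j_h\to\Gamma^j_h$ a.s. on $\mathbf E$, for all $j$ and $h$.*

**Proof.** Let $l$ be $A_n$ or $A_n+h$. Theorem 2.1, (2.10) and (2.12) give $\|\hat E_l-\zeta^{(l)}\|_R=o(\sqrt n)$.

Elements of $\mathcal P$ contain only positive powers of $z$. So $G_l=\sum_{a\le l}\chi_az^{a-l}$ is orthogonal to $\mathcal P$, while $\|z^{-l}\chi-G_l\|\le C\vartheta^l$. By (P$_7$) and (P$_4$), $\delta(\zeta^{(l)})=o(\sqrt n)$.

The numerator of $\hat\Gamma^j_h$ is therefore
$$(\zeta^{(A_n+h)},\zeta^{(A_n)})+o(n)=nWu_j\Gamma^j_h+o(n).$$
By (P$_1$), the denominator is equivalent to $nWu_j$. $\square$

## 4. Asymptotic confidence region for the means.

### 4.1. *Central limit theorem.*

Assume A-3. Delete the null coordinates of $Y^j$, and let $q_j$ be the number that remain. Spectral factorization gives
$$u_j\Sigma^j(\omega)=K_j(e^{i\omega})K_j(e^{i\omega})^*,$$
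where $K_j$ and $K_j^{-1}$ are power series with real matrix coefficients. Both are regular, because $\Sigma^j$ is real analytic and invertible. Write $\pi_j,\kappa_j,\sigma_j,\iota^j$ for the objects of Section 2 attached to type $j$.

**Theorem 4.1.** *Let $d\ge2$ and assume A-1, A-2 and A-3. For every fixed $A$, the vectors*
$$\sqrt n\,\rho^{-a/2}(\hat m^j_a-m^j_a),\qquad a\le A,\ j\le d,$$
*converge jointly in law to the coefficients of $z^a$ in*
$$\frac{\pi_j(z)}{\kappa_j(z)}\,K_j(z)\sum_{a\ge1}\mathcal N^j_az^a,$$
*where the $\mathcal N^j_a$ are independent standard Gaussian vectors in $\mathbb R^{q_j}$.*

### 4.2. *The confidence ellipsoid.*

For candidate means $m'=(m'^j_a)_{a\le A,\,j\le d}$, let $E^j(m')$ be obtained by stacking the sequences
$$y^{(l)}-\sum_{a\le l}\hat\rho^{-a/2}m'^j_ax^{(l-a)},\qquad l=1,\dots,A.$$
Using in each term the sequence $x$ and the bracket of type $j$, define
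$$\mathcal T_n(m')=n\sum_{j=1}^d\frac{[E^j(m'),x]^*\,[E^j(\hat m),E^j(\hat m)]^{-1}\,[E^j(m'),x]}{[x,x]}.$$

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, $\mathcal T_n(m)$ converges in law to the chi-square distribution with $A\sum_jq_j$ degrees of freedom. If $t_\alpha$ is its $(1-\alpha)$-quantile, then $\{m':\mathcal T_n(m')\le t_\alpha\}$ is an ellipsoid centered at $\hat m$, with asymptotic coverage $1-\alpha$ and diameter $O_P(n^{-1/2})$.*

### 4.3. *An auxiliary result and the proofs.*

Put $\varepsilon^j=K_j^{-1}\chi^j$. The components of the $z^a\varepsilon^j$, $a\in\mathbb Z$, are orthonormal. The next lemma is proved in Appendix A.

**Lemma 4.3.** *Under the assumptions of Theorem 4.1, the vectors*
$$\frac{(Z(z^{-a}\varepsilon^j),Z(\iota^j))}{\sqrt n\,W\sigma_j},\qquad1\le a\le A,\ j\le d,$$
*converge jointly in law to $(\mathcal N^j_a)$.*

**Proof of Theorems 4.1 and 4.2.** Fix $j$ and omit it, so that subscripts on $K$, $\pi$ and $\kappa$ now denote Taylor coefficients. Set $\Phi_l=\sum_{a<l}K_az^{a-l}\varepsilon$. Then $\Phi_l\perp\mathcal P$, and $z^{-l}\chi-\Phi_l$ is the product of a regular power series and $\chi$. By (2.10) and (P$_6$), $E_l-Z(\Phi_l)$ is absorbed.

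Under A-3 we have $H=1$ in (2.8). Hence $x-Z(\iota)$ is the sum of an absorbed vector and a fixed geometrically decreasing sequence. Now (2.5), (P$_8$) and (P$_4$) give

$$[E_l,x]=(Z(\Phi_l),Z(\iota))+O_P(L^Cn^{1/4}),\qquad[E_l,E_{l'}]=nW\langle\Phi_l,\Phi_{l'}\rangle+o_P(n).\tag{4.1}$$

By Lemma 4.3 and (2.9), jointly in $l$ and $j$,

$$\sqrt n\,\frac{[E_l,x]}{[x,x]}\xrightarrow{\ \mathcal L\ }\frac1\sigma\sum_{a<l}K_a\mathcal N_{l-a}.\tag{4.2}$$

Next, $c_l\to0$ for fixed $l<0$. For $l\ge0$, (2.9) gives
$$\sum_a\pi_ac_{l-a}=[s^{(l)},x]/[x,x]\to\langle z^{-l}S,\iota\rangle/\sigma^2=\kappa_l/\sigma.$$
So $\sum_{l\ge0}c_lz^l$ tends coefficientwise to $\kappa/(\sigma\pi)$. Together with (2.11) and (4.2), this proves Theorem 4.1.

The matrix $\Omega=(\langle\Phi_l,\Phi_{l'}\rangle)_{l,l'\le A}$ is the covariance of $(\sum_{a<l}K_a\mathcal N_{l-a})_{l\le A}$. It is invertible because $K(0)$ is. The chi-square limit follows from (4.1) and (4.2). Finally, $m'\mapsto[E^j(m'),x]/[x,x]$ is affine and vanishes at $\hat m$. Its linear part, as a function of $m'^j$, converges to an invertible triangular matrix. This gives the shape and the diameter of the region. $\square$

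### 4.4. *The rate.*

For a process known to be BGW, the means are estimated exponentially fast [13]. Unknown ages make this impossible.

**Proposition 4.4.** *Let $\mathbb P$ satisfy A-1 and A-2, with all the $\xi^j_a(i)$ independent Poisson variables of positive means. Let $\theta$ be the parameter $m^j_1(i)$. There are laws $\mathbb P_n$ satisfying A-1 to A-3 such that, for any estimators $\tilde\theta_n$,*
$$\liminf_n\max_{\mathbb Q\in\{\mathbb P,\mathbb P_n\}}\mathbb Q\Big(|\tilde\theta_n-\theta(\mathbb Q)|\ge\tfrac12n^{-1/2},\ X_n\ne0\Big)>0.$$

**Proof.** Write $\pi=\sum\pi_az^a$ for the polynomial of type $j$. For large $n$, define the Poisson law $\mathbb P_n$ by adding $n^{-1/2}\rho^{a/2}\pi_{a-1}$ to $m^j_a(i)$, $a\ge1$.

Given the observed past, the coordinates of the $Y_k$ are independent Poisson variables. Only the mean $\Lambda_k=\sum_am^j_a(i)X_{k-a}(j)$ changes. It becomes $\Lambda_k(1+t_k)$, where $\Lambda_kt_k=n^{-1/2}\rho^{k/2}s_{k-1}$ and $|t_k|\le Cn^{-1/2}$.

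Under $\mathbb P$, $V_n=\sum_{k\le n}\Lambda_kt_k^2$ is a.s. bounded. On $\mathbf E$ this follows from (P$_1$) and (P$_4$), and off $\mathbf E$ the $s_k$ eventually vanish. The log-likelihood ratio is
$$\sum_{k\le n}(Y^j_k(i)-\Lambda_k)\ln(1+t_k)+O(V_n).$$
The sum is a martingale with predictable variation $O(V_n)$, so the log-likelihood ratio is tight. Therefore sample events whose $\mathbb P_n$-probability tends to 0 also have $\mathbb P$-probability tending to 0.

The two values of $\theta$ differ by more than $n^{-1/2}$, so the two events in the statement cover $\{X_n\ne0\}$. If both probabilities tended to 0 along a subsequence, so would $\mathbb P(X_n\ne0)$. This contradicts (P$_1$). $\square$

## 5. About one type, and about unrecorded parental types.

In this section $q=d$. Call an estimator *consistent* if it converges in probability on $\mathbf E$ to the true value, under every law satisfying A-1 and A-2.

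**Theorem 5.1.** *Let the parameter be $R_0$, or the family of means $(m^j_a)$ with coordinatewise convergence.*

(i) *A consistent estimator based on $\{Y^j_k:k\le n,\ j\le d\}$ exists if and only if $d\ge2$.*

(ii) *For no $d$ is there a consistent estimator based on $X_0,\dots,X_n$ alone.*

**Proof.** Existence is Theorem 2.1. The two samples coincide when $d=1$, so it remains to prove (ii).

In populations I and II of Section 1.1, give each child an independent uniform type. Both laws satisfy A-1 and A-2. The total number of births follows (1.1) from time 1 on. At time 1 it is $\mathrm{Bin}(d,p)$ under I and $\mathrm{Bin}(2d,p)$ under II. Given the totals, the types have the same law in both cases. Hence the law of $(X_n)$ under I has a bounded density with respect to its law under II.

An estimator that converges on $\mathbf E$ under II thus converges to the same limit under I. But $m^j_1(i)$ equals $p/d$ under I and $2p/d$ under II, while $R_0$ equals $p/(1-p)$ and $2p$. $\square$

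**Conclusion.** Under A-1 and A-2, birth totals by parental type determine the whole mean reproduction schedule as soon as there are two types. For the covariances we have estimated only the discounted sums $\Gamma^j_h$. Continuous time, and the optimality of the variance in Theorem 4.1, are not treated here.

## APPENDIX A: PROOFS OF LEMMAS 2.3, 2.4 AND 4.3

Let $\mathcal F_t$ be generated by the entire lives of the individuals born up to time $t$. Then $X_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the lives that start at time $t$ are independent.

**Proof of Lemma 2.3.** By Perron–Frobenius theory and A-2, the only pole of $(I-M(z))^{-1}=\sum Q_nz^n$ in $|z|\le1/\rho$ is a simple pole at $1/\rho$. Since $M$ is analytic for $|z|<1$, we get $\rho^{-n}Q_n=u\tilde u^*+O(\vartheta^n)$ with $u,\tilde u>0$.

Write $X(z)=(I-M(z))^{-1}(\mathbf 1+\sum_{n\ge1}\Delta_nz^n)$. Here $\Delta_n$ is a sum of centered orthogonal terms of bounded variance, one for each individual born before $n$. Thus $\mathbb E|X_n|=O(\rho^n)$ and $\mathbb E|\Delta_n|^2=O(\rho^n)$. The $L^2$ bound in (P$_1$) follows, with $W=\tilde u^*(\mathbf 1+\sum\rho^{-n}\Delta_n)$. The Borel–Cantelli lemma gives the a.s. bound.

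For single ancestors, the probabilities of $\{W=0\}$ form a fixed point of the generating function of the total offspring. It differs from $\mathbf 1$ because the means of $W$ are positive. By irreducibility it is the vector of extinction probabilities [14]. This proves (P$_1$).

For (P$_2$), denote the variable by $V$. Its series converges in $L^2$ because $\rho|z_1|^2<1$. Choose $i$ with $w_i\ne0$. The analogous variable $V^i$ for a single ancestor of type $i$ has mean $w_i$, and it vanishes if the ancestor is childless. So it is not constant.

Given $\mathcal F_{n-1}$, $V$ is the sum of $X_n(i)$ independent copies of $z_1^nV^i$ and of a term independent of them. By the Kolmogorov–Rogozin inequality, the largest atom of a sum of $k$ independent copies of a nonconstant variable is $O(k^{-1/2})$. Hence $\mathbb P(V=0,\ X_n(i)\ge k)\le Ck^{-1/2}$. Since $X_n(i)\to\infty$ on $\mathbf E$, it remains to let $n$ and then $k$ tend to infinity. $\square$

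**Proof of Lemma 2.4.** The $\eta_t(\varphi)$ are martingale differences. By (P$_1$), for $t\ge0$,

$$\|\eta_t(\varphi)\|_{L^4}\le C\|\varphi\|_4,\qquad\mathbb E(\eta_t(\varphi)\eta_t(\psi)\mid\mathcal F_{t-1})=W\langle\varphi,\psi\rangle+O(\vartheta^t)\|\varphi\|_4\|\psi\|_4.\tag{A.1}$$

The last bound holds in $L^2$ and a.s.

By Minkowski's inequality it suffices to prove (P$_3$) for $G=\psi z^b$. The sum of products is then
$$\sum_{t\in J-b}\ \sum_{h\in\mathbb Z}\eta_t(\psi)\eta_{t-h}(F_{b+h}).$$

*Terms with $h>0$.* Grouped by $t$, they are martingale differences. By Burkholder's inequality in $L^4$, each group has $L^2$ norm at most $C\|\psi\|_4|F|_2$.

*Terms with $h<0$.* Grouped by $t'=t-h$, they are the martingale differences $\eta_{t'}(\Psi_{t'})$, where
$$\Psi_{t'}=\sum_{t\in J-b,\ t<t'}\eta_t(\psi)F_{b+t-t'}.$$
By (P$_1$) and Burkholder's inequality in the Hilbert space $\mathsf H$,
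$$\mathbb E\,\eta_{t'}(\Psi_{t'})^2\le C(\mathbb E\|\Psi_{t'}\|^4)^{1/2}\le C\|\psi\|_4^2\sum_{t\in J-b}\|F_{b+t-t'}\|_4^2.$$
The sum over $t'$ is at most $C|J|\,\|\psi\|_4^2|F|_2^2$.

*Terms with $h=0$.* Subtract their conditional means and use (A.1). This completes the proof of (P$_3$).

For (P$_4$) we use the Rademacher–Menshov dyadic bound: if the sum over each interval $J$ has second moment at most $V|J|$, the largest of the first $2^i$ partial sums has second moment $O(V2^ii^2)$. For $2^{i-1}<n\le2^i$ there are at most $i^C$ pairs $(F,G)$, and $V\le i^C$. The probability that some partial sum in (P$_3$) exceeds $2^{0.55i}$ is therefore at most $i^C2^{-0.1i}$, which is summable. Finally, $\sum_{k\le t}\sum_{a\le k}\langle F_a,G_a\rangle=t\langle F,G\rangle+O(L^C)$. $\square$

**Proof of Lemma 4.3.** The two factors concern different types, so the centering in (P$_3$) is zero. By (P$_3$), truncating the transfer functions to finitely many coefficients changes $n^{-1/2}(Z(z^{-a}\varepsilon^j),Z(\iota^j))$ by an arbitrarily small amount in $L^2$, uniformly in $n$.

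After truncation, a linear combination of the inner products equals $\sum_{t\le n}\Xi_t+O_P(1)$. Here $\Xi_t$ is a fixed combination of products $\eta_t(\varphi)\eta_{t-h}(\psi)$, $h\ge0$, with $\varphi$ and $\psi$ attached to two different types. So $\Xi_t$ is a martingale difference.

Distinct types in one cohort are conditionally independent. Hence no third or fourth moment of a life enters $\mathbb E(\Xi_t^2\mid\mathcal F_{t-1})$. By (A.1) and (P$_4$), the average of these conditional variances tends to $W^2$ times the variance that $\Xi_t$ would have if the $\eta_t$ were independent Gaussian processes with covariance $\langle\cdot,\cdot\rangle$. By (P$_1$) and (A.1), the conditional fourth moments have sum $O_P(n)$, which gives the Lindeberg condition. The martingale central limit theorem [7, Corollary 3.1] yields stable convergence to $W$ times a Gaussian variable. We may therefore condition on $\mathbf E$ and divide by $W$.

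Remove the truncation. By Wick's formula, the limiting covariance for two pairs $(F,G)$ and $(F',G')$ is
$$\sum_{h\in\mathbb Z}\big(\langle F,z^hF'\rangle\langle G,z^hG'\rangle+\langle F,z^hG'\rangle\langle G,z^hF'\rangle\big).$$
Take $(F,G)=(z^{-a}\varepsilon^j,\iota^j)$ and $(F',G')=(z^{-a'}\varepsilon^{j'},\iota^{j'})$. If $j=j'$, the sum is $\sigma_j^2\mathbf 1_{\{a=a'\}}I$.

If $j\ne j'$, the first product vanishes. The $\mathsf H_j$-component of $\iota^{j'}$ is a regular power series times $\varepsilon^j$, so $\langle F,z^hG'\rangle=0$ for $h\ge0$. Symmetrically, $\langle G,z^hF'\rangle=0$ for $h\le0$. The second product thus vanishes for every $h$. $\square$

## APPENDIX B: PROOFS OF LEMMAS 2.5 AND 2.6

**Proof of Lemma 2.5.** Let $\mu^i$ be column $i$ of $M(z/\sqrt\rho)$. For $i\ne j$, the definition of $T$ gives $T\mu^i=T_i$. On a childless life of type $i$ we therefore have $T\chi^i=-T_i$. This series is nonzero by irreducibility. Since $d\ge2$, it follows that $g\ne0$.

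The function $\|g(e^{i\omega})\|_{\mathsf H}^2$ is real analytic, so it has finitely many zeros, each of even order. Write it as $|\kappa_\circ(e^{i\omega})|^2$ times a positive function, where $\kappa_\circ$ is a polynomial with zeros on the circle. Factor the positive function by splitting the Fourier series of its logarithm. This gives a regular $\kappa$ without zeros in $|z|<1$, with $\kappa(0)>0$ and $|\kappa|=\|g\|_{\mathsf H}$ on the circle.

On the circle, $g$ vanishes to the same order as $\kappa$. Hence $\iota=\sigma g/\kappa$ is regular. Its norm there is constantly $\sigma$, so its shifts are orthogonal. Thus $\iota\perp z^ag$ for $a\ge1$, and $\iota\perp\mathcal P$.

Now assume A-3, and suppose $g(z_0)=0$ with $|z_0|=1$. The row $w=(\pi T)(z_0)$ then vanishes on every coordinate that some type $i\ne j$ can produce. By irreducibility this includes $j$. For $i\ne j$ it also gives $w_i=w\mu^i(z_0)=0$. So $w=0$. If $\pi(z_0)=0$, this contradicts the minimality of $\pi$. Otherwise it contradicts the fact that $w(I-M(z_0/\sqrt\rho))$ is $\pi(z_0)$ times a unit row. $\square$

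**Proof of Lemma 2.6.** By (A.1) and the Borel–Cantelli lemma, $|\zeta_k|+|s_k|\le C(1+k)$ a.s. Note also that $n^C\vartheta^L\le e^{-cL}$ for large $n$.

STEP 1: *Property* (P$_6$). Truncate $p$ at degree $3L/4$. The error has norm at most $e^{-cL}$. By (2.3), what remains is $py+(e-p\mu)x$.

Split $e-p\mu$ at degree $L'=\lfloor7L/8\rfloor$. The tail is $z^{L'}$ times a function bounded by $e^{-cL}$ on a fixed disc of radius greater than 1. Division by $\pi$ writes this function as $\nu_0+\pi\nu_1$, with $\deg\nu_0<\deg\pi$ and $\|\nu_0\|_1+\|\nu_1\|_1\le e^{-cL}$. The vector $z^{L'}\nu_1\pi x=z^{L'}\nu_1s$ has norm at most $e^{-cL}$. All other terms are combinations of columns of $D$, with coefficients bounded by $L^C$.

STEP 2: *Removal of the explosive part.* Put $\|\beta\|_D^2=\|D\beta\|^2+\lambda|\beta|^2$. Then

$$\delta(f)=\sup_{\beta\ne0}(D\beta,f)/\|\beta\|_D.\tag{B.1}$$

By (2.3), $D\beta=p\zeta+ex$, where $p$ is a polynomial row of degree at most $L$ and $e(0)=0$. Factor $\pi=\pi_+\pi_\circ$, where $\pi_+$ has the zeros in $|z|<1$ and $\pi_\circ$ those on the circle. Interpolation at the zeros of $\pi_+$ gives
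$$e=z(e_+\pi_\circ+\nu\pi_+),\qquad\deg e_+<\deg\pi_+.$$
The series $e_+$ and $\nu$ are linear in $\beta$. Cauchy's estimates, on the unit circle and on a larger circle, give $|\nu_a|\le L^C\vartheta^{(a-L)_+}|\beta|$. Thus
$$D\beta=U^++U^\circ,\qquad U^+=\frac{ze_+}{\pi_+}\,s,\qquad U^\circ=p\zeta+\frac{z\nu}{\pi_\circ}\,s.$$
The coefficients of $1/\pi_\circ$ grow at most polynomially. So $\|U^\circ\|\le n^C|\beta|$, and $\|U^+\|\le n^C\|\beta\|_D$.

Let $\mathcal V$ be the span of the functions $k\mapsto k^iz_0^{-k}$ on $\mathbb Z$, where $z_0$ is a zero of $\pi_+$ and $i$ is less than its multiplicity. For $k\ge1$, the coefficients of $ze_+/\pi_+$ agree with some $\phi\in\mathcal V$, and the map $e_+\mapsto\phi$ is injective. For $k\le N$,

$$U^+_k=\tilde\phi(k)-\sum_{t\ge k}s_t\phi(k-t)=\tilde\phi(k)+O(n|e_+|),\qquad\tilde\phi=\sum_{t\ge0}s_t\phi(\cdot-t).\tag{B.2}$$

The map $\phi\mapsto\tilde\phi$ does not depend on $n$. It is triangular on $\mathcal V$, with diagonal entries $s(z_0)$. The row $w=(\pi T)(z_0)$ is nonzero by minimality of $\pi$, and $wM(z_0/\sqrt\rho)=w$. So $s(z_0)$ is the variable in (P$_2$), and the map is a.s. invertible on $\mathbf E$. This is where it matters that $x$ is scalar.

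Every $\tilde\phi\in\mathcal V$ satisfies
$$|\tilde\phi(k)|\le C\vartheta^{N-k}\max_{N-\deg\pi_+<t\le N}|\tilde\phi(t)|,\qquad k\le N.$$
Use this first for $k$ near 0. With (B.2) and invertibility, it gives $|e_+|\le C\vartheta^N(\|U^+\|+n|e_+|)$. Hence $|e_+|\le C\vartheta^N\|U^+\|$ for large $n$. Using it again, we obtain, uniformly in $\beta$,

$$\max_{k\le N'}|U^+_k|\le e^{-cL}\|\beta\|_D,\qquad N'=N-L.\tag{B.3}$$

STEP 3: *Removal of the zeros on the circle.* Let a prime indicate restriction to the rows $k\le N'$. Let $f$ equal $Z(G)$ on these rows and zero elsewhere. Form $H$ from $\pi_\circ$ by (2.6), and let $(1-H)^*$ be the adjoint filter on $\ell^2(\mathbb Z)$.

By (B.3), $\|U^\circ\|'\le2\|\beta\|_D$. Writing $U^\circ=HU^\circ+(1-H)U^\circ$, we get

$$|(D\beta,Z(G))|\le|(HU^\circ,f)'|+C\|\beta\|_D\Big\{1+\|(1-H)^*f\|+\Big(\sum_{N'<k\le N}Z(G)_k^2\Big)^{1/2}\Big\}.\tag{B.4}$$

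With $\tilde\nu=\nu H/\pi_\circ$, we have

$$HU^\circ=Z(F_\beta)+z\tilde\nu\pi T\mathbf 1,\qquad F_\beta=Hp\chi+z\tilde\nu S\in\mathcal P.\tag{B.5}$$

In particular $\langle F_\beta,G\rangle=0$.

STEP 4: *Property* (P$_7$). Take $\ell=L$. As $\beta$ runs through the coordinate vectors, the $F_\beta$ form a moderate family. The deterministic term in (B.5) has norm at most $L^C|\beta|$. By (P$_4$) and linearity,
$$|(HU^\circ,f)'|\le L^Cn^{0.55}|\beta|\le L^Cn^{0.425}\|\beta\|_D.$$

Again by (P$_4$), the sum over the last $L$ rows in (B.4) is $O(n^{0.55})$. The sums $\gamma_h=\sum_kf_kf_{k+h}$ satisfy $|\gamma_h|\le nW|\langle G,z^hG\rangle|+O(n^{0.55})$ for $|h|\le\deg H$. Since $\sum_h|\langle G,z^hG\rangle|\le C|G|_1^2$,
$$\|(1-H)^*f\|^2\le\|1-H\|_2^2\sum_{|h|\le\deg H}|\gamma_h|=O(n/L).$$
Now (B.1) and (B.4) give (P$_7$).

STEP 5: *Property* (P$_8$). Take $\ell=\lceil n^{3/4}\rceil$. The $\eta_t$ are orthogonal in $t$, so Minkowski's inequality gives
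$$\mathbb E\|(1-H)^*f\|^2\le Cn\|1-H\|_2^2|G|_1^2=O(n^{1/4}).$$
The sum over the last $L$ rows has mean $O(L)$. It remains to bound the first term of (B.4).

The component of $F_\beta$ orthogonal to $\mathsf H_j$ is $z\tilde\nu g$, and $g$ does not vanish on the circle. Hence $\|\tilde\nu\|_2\le C\|F_\beta\|$. The invertibility of $\Sigma^j$ then gives $\|Hp\|_2\le C\|F_\beta\|$, null coordinates being deleted. By Young's inequality, $|F_\beta|_2$ and the norm of the deterministic term in (B.5) are both at most $C\|F_\beta\|$. The coefficients of $F_\beta$ beyond degree $C\ell$ have total norm at most $e^{-c\ell}|\beta|$.

Choose a basis of the coefficient space that is orthonormal for the deterministic norm
$$|\beta|_n^2=n\|F_\beta\|^2+|\beta|^2.$$
It has $O(L)$ elements. The corresponding transfer functions satisfy $|F|_2\le Cn^{-1/2}$ and $|F|_1\le C(\ell/n)^{1/2}$. For any two of them, $F$ and $\tilde F$, property (P$_3$) gives, in $L^2$,
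$$(Z(F),Z(\tilde F))'=nW\langle F,\tilde F\rangle+O\big((\ell/n)^{1/2}\big),\qquad(Z(F),f)'=O(1).$$
Since $L(\ell/n)^{1/2}\to0$, it follows that, uniformly in $\beta$,
$$(\|HU^\circ\|')^2=nW\|F_\beta\|^2+o_P(1)|\beta|_n^2,\qquad|(HU^\circ,f)'|\le O_P(\sqrt L)\,|\beta|_n.$$

We also have $\|HU^\circ\|'\le C\|\beta\|_D$, and $W>0$ on $\mathbf E$. The first relation therefore gives $|\beta|_n\le O_P(1)\|\beta\|_D$. Inserting the second in (B.4) and using (B.1) proves (P$_8$). $\square$
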